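# FINITE-STEP REFINEMENTS OF THE MINIMUM VOLUME ELLIPSOID: A CUBE ROOT LOWER BOUND AT GENERIC DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting with the usual weights leaves the $n^{1/3}$ rate of the minimum volume ellipsoid (MVE) estimator unchanged, whereas Newton-type steps repair it at elliptical distributions. We ask whether a repair can hold on a whole neighborhood of the model. In dimension $k\ge2$, consider any affine equivariant procedure that starts from the MVE and takes a fixed number of steps, each of which averages finitely many bounded functions and solves fewer than $k$ equations. We impose regularity conditions that admit hard rejection, Newton steps, concentration steps and M-scales. We show that the rate is exactly $n^{1/3}$ on an open dense set of the smooth, positive, rapidly decreasing densities near the normal. The reason is that such steps cannot compute any equivariant location or scatter functional, even locally. This is derived from Bernstein's inequality for the Weyl algebra. The rate theorem fails if $k$ equations are allowed, if unbounded functions are allowed, or if $k=1$.

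*AMS subject classifications.* 62F35, 62H12, 62E20.

*Key words and phrases.* Reweighted estimators, one-step estimators, affine equivariance, cube root asymptotics.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^k$ that is close to an elliptical one. A common way to estimate location and scatter is to compute an affine equivariant estimator with a high breakdown point and to refine it by a few inexpensive steps. The classical starting point is the MVE estimator [Rousseeuw (1985)], whose rate is only $n^{1/3}$ [Davies (1992a)].

Lopuhaä (1999) expanded the reweighted mean and covariance at elliptical distributions. The error of the initial estimator enters linearly, with coefficients that are positive for decreasing weights and for hard rejection, so the slow rate persists. He and Portnoy (1992) had found the same in regression. Steps of Newton type behave differently [Bickel (1975), Davies (1992b)]. At the model their linear coefficient vanishes, and they raise the rate to $\sqrt n$. Welsh and Ronchetti (2002) compare these forms of one-step estimation in regression.

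These results concern particular formulas, and the cancellation in a Newton step uses the symmetry of the model. A robust estimator, however, is meant for distributions that are only near the model. Estimators defined by a full system of equations can be asymptotically normal there; see Cator and Lopuhaä (2012) for the minimum covariance determinant. This raises the question whether some better designed finite sequence of steps makes the MVE $\sqrt n$ consistent on a whole neighborhood.

We will show that the answer is negative for a large class of procedures. Each step may average finitely many bounded functions, chosen in the light of all earlier steps, and may solve up to $k-1$ simultaneous equations in these averages. Let $k\ge2$, and assume the smoothness, nondegeneracy and equivariance conditions of Section 2. Then every such procedure has exact rate $n^{1/3}$ on an open dense set of positive Schwartz densities near the model (Theorem 5.1). Thus the behavior that Lopuhaä found for reweighting is the generic behavior of the whole class.

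The main ingredient does not involve the MVE. Without an initial estimator, such steps cannot produce an equivariant location or scatter functional on any open set of these densities (Theorem 3.1). The nearest results of this type that we know concern elicitation complexity [Frongillo and Kash (2021); Dearborn and Frongillo (2020) for the modal interval]. They bound the total dimension needed to describe one given functional. Here the total number of averages and equations is unrestricted, and the bound applies to all equivariant functionals at once. The proof borrows two standard tools from the algebraic theory of differential operators: the inequality of Bernstein (1972) and the graded module construction behind the characteristic variety [see Coutinho (1995)].

In the last section we show that $k-1$ cannot be replaced by $k$, and that neither boundedness nor $k\ge2$ can be dropped.

## 2. Definitions

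Let $\mathcal S$ be the Schwartz space on $\mathbb R^k$, and let $\mathcal D$ be the set of strictly positive probability densities in $\mathcal S$, with the induced topology. It is a $G_\delta$ subset of $\mathcal S$, so Baire's theorem holds in it. Convergence in $\mathcal D$ implies convergence in total variation and uniform convergence of all derivatives. We write $P_f$ for the distribution with density $f$, and $\langle\psi,u\rangle$ for $\int\psi u\,dx$ and its extension to tempered distributions $\psi$.

A map is called *smooth* if all its iterated directional derivatives exist and are jointly continuous. The chain rule holds for such maps, and so does the implicit function theorem with finitely many unknowns [Glöckner (2006)].

An affine map $g(x)=Ax+c$ acts on locations by $m\mapsto Am+c$, on $\mathrm{PDS}(k)$ by $V\mapsto AVA^\top$, and on densities by transport. Let $\mathfrak g$ be the space of vector fields $\xi(x)=Ax+c$ with $\operatorname{tr}A=0$. Their flows $e^{t\xi}$ preserve volume. Put
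$$
\xi u=\xi(x)^\top\nabla u,\qquad \langle\xi\psi,u\rangle=-\langle\psi,\xi u\rangle .
$$
The curve $e^{-t\xi}f=f\circ e^{t\xi}$ has velocity $\xi f$ at $t=0$. For a location or scatter value $N$, let $\xi\cdot N$ be the velocity of $e^{t\xi}N$, that is, $AN+c$ or $AN+NA^\top$.

For $\theta=(m,V)$ let $E(\theta)=\{x:(x-m)^\top V^{-1}(x-m)\le1\}$. The MVE estimator $\theta_n$ describes an ellipsoid of least volume that contains $\lfloor(n+k+1)/2\rfloor$ observations. The functional $\theta(f)$ describes one of least volume with probability $1/2$. Consistency factors can be left to later steps.

Call $f\in\mathcal D$ *regular* if $\theta(f)$ is unique and $P_f(E(\theta))$, restricted to ellipsoids of the same volume, has a negative definite Hessian at $\theta(f)$.

**LEMMA 2.1.** *Elliptical densities in $\mathcal D$ whose generator satisfies $h'<0$ are regular. If $f_0$ is regular, then so is every $f$ near $f_0$. Moreover, $\theta(f)$ is continuous in $f$, and is the only solution near $\theta(f_0)$ of*
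$$
P_f(E(\theta))=\tfrac12,\qquad \frac{d}{dt}P_f\big(e^{t\xi}E(\theta)\big)\Big|_{t=0}=0\quad\text{for all }\xi\in\mathfrak g. \tag{2.1}
$$

PROOF. Let $f(x)=h(x^\top x)$, scaled so that the unit ball $B$ has probability $1/2$. For another ellipsoid $E$ of the same volume,
$$
P_f(B)-P_f(E)=\int_{E\triangle B}|f-h(1)|\,dx>0 .
$$
Since $h'(1)<0$, this is of exact second order as $E\to B$. This proves the first claim.

Now let $f\to f_0$. The minimal ellipsoids have bounded volume and probability $1/2$. They can therefore neither lie in arbitrarily thin slabs nor move off to infinity, so their parameters stay in a compact set. Each limit point is minimal for $f_0$, and hence equals $\theta(f_0)$.

The minimal ellipsoids satisfy (2.1). Take the volume as one coordinate of $\theta$. The Jacobian of (2.1) at $f_0$ is then block triangular, with the positive derivative with respect to volume and the Hessian as diagonal blocks. The implicit function theorem gives the remaining claims. □

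A *procedure* transforms a start $a_0=\theta$ and a distribution $P$ in $J$ steps. Step $j$ has an unknown $b_j\in\mathbb R^{d_j}$. With $p_j=(a_0,\dots,a_{j-1},b_j)$, it solves
$$
y_j=\int\varphi_j(x,p_j)\,dP(x),\qquad G_j(p_j,y_j)=0, \tag{2.2}
$$
and records $a_j=(b_j,y_j)$. Here $\varphi_j$ has any finite number of components, and $G_j$ has $d_j$ components. If $d_j=0$, the step only computes averages.

The output $N=F(a_0,\dots,a_J)$ is either a location vector or a matrix in $\mathrm{PDS}(k)$. We call $\max_j d_j$ the *width* of the procedure. None of $J$, $\varphi_j$, $G_j$ and $F$ depends on $n$.

Fix a start $\theta_0$, a density $f_0\in\mathcal D$ and a corresponding solution of (2.2). All conditions are needed only near these reference values.

**(P1)** $F$ and the $G_j$ are smooth. Each $\varphi_j$ is measurable and bounded in $(x,p)$, and $\langle\varphi_j(\cdot,p),u\rangle$ is smooth in $(p,u)$, for $u\in\mathcal S$.

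**(P2)** If $d_j>0$, the map $b_j\mapsto G_j\big(p_j,\langle\varphi_j(\cdot,p_j),f_0\rangle\big)$ has a nonsingular derivative.

Under these conditions (2.2) has a locally unique solution, which is smooth in $\theta$ and $f\in\mathcal S$. Denote the output by $N(\theta,f)$. We need only a weak form of equivariance.

**(P3)** $N(g\theta,gf)=gN(\theta,f)$ for $f\in\mathcal D$ and all volume preserving affine maps $g$ near the identity.

The estimator $N_n$ is the output for the start $\theta_n$ and the empirical measure $P_n$. For samples from any $f\in\mathcal D$ near $f_0$ we assume:

**(P4)** $\sup_p\|\int\varphi_j(\cdot,p)\,d(P_n-P_f)\|=o_P(n^{-1/3})$. The equations $G_j=0$ are solved up to $o_P(n^{-1/3})$, by roots that are consistent for their population values.

**REMARK 2.1.** As in Lopuhaä (1999), smoothness of the density takes the place of smoothness of the weights. Suppose that the components of $\varphi_j$ are linear combinations, with coefficients smooth in $p$, of bounded functions
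$$
w(\|z\|^2)\,\pi(z),\qquad z=V(p)^{-1/2}(x-m(p)).
$$
Here $w$ has bounded variation, $\pi$ is a polynomial, and $m$ and $V$ are smooth. Substituting $z$ for $x$ gives the smoothness in (P1). Writing $w$ as a difference of monotone functions reduces the supremum in (P4) to Vapnik–Červonenkis (VC) classes, so it is $O_P(n^{-1/2})$.

Reweighting with $yw(y)$ bounded, including hard rejection, is of this form and has width 0. So are Newton and scoring steps whose scores and score derivatives have this form, provided the matrix to be inverted is nonsingular. Rescaling by the median or an M-scale of the distances has width 1. So has the concentration step of Rousseeuw and Van Driessen (1999). Composing steps does not increase the width.

Differentiating (2.2) with respect to $f$ in a direction $u$, with $\theta$ fixed, gives
$$
\dot y_j=\langle\varphi_j(\cdot,p_j),u\rangle+\langle\partial_p\varphi_j(\cdot,p_j)\dot p_j,f\rangle,\qquad DG_j(p_j,y_j)(\dot p_j,\dot y_j)=0. \tag{2.3}
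$$
Derivatives of $\varphi_j$ are understood as distributions. By (P2) this linear system has a unique solution. In particular, $\dot a_j$ is a linear function of the numbers $\langle\varphi_i(\cdot,p_i),u\rangle$, $i\le j$.

In Sections 3–5 we assume that $k\ge2$ and that the width is less than $k$.

## 3. Equivariant functionals of small width

In this section the start is a constant, and the output is written $N(f)$. We compare two rates of growth. Applying $m$ elements of $\mathfrak g$ to a nonconstant bounded function produces at least of the order of $m^k$ independent functions. A step with $d$ unknowns can account for only $m^d$ of them.

**LEMMA 3.1.** *Let $\psi$ be a tempered distribution that is not a polynomial. Let $U_m$ be the span of the products of at most $m$ elements of $\mathfrak g$. Then $\dim U_m\psi\ge cm^k$ for some $c>0$ and all $m$.*

PROOF. Bernstein's inequality [Bernstein (1972); Coutinho (1995), Chapter 9] states that for a nonzero element $v$ of a module over the Weyl algebra in $k$ variables,
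$$
\dim\operatorname{span}\{\omega^\alpha\partial^\beta v:|\alpha|+|\beta|\le m\}\ge c'm^k,\qquad c'>0 .
$$

The support of the Fourier transform $\hat\psi$ contains a point other than $0$. Linear changes of coordinates preserve $\mathfrak g$. We may therefore assume that $\pi=\omega_1\cdots\omega_k$ has no zero on some ball around this point. Let $v\neq0$ be the restriction of $\hat\psi$ to that ball.

Up to constants, the Fourier transform turns $\partial_i$ into multiplication by $\omega_i$, and turns $x_i\partial_j$, $i\ne j$, into $\omega_j\partial_i$. Hence $\pi\partial_i=(\pi/\omega_j)\,\omega_j\partial_i$ lies in the complexified transform of $U_k$. This is where $k\ge2$ is used.

The operator identity
$$
\pi^{r+1}\partial_i=\big(\pi\partial_i-r(\partial_i\pi)\big)\pi^r
$$
shows by induction that $\pi^{|\beta|}\partial^\beta$ lies in the transform of $U_{k|\beta|}$. Therefore $\pi^m\omega^\alpha\partial^\beta$ lies in that of $U_{(k+1)m}$ whenever $|\alpha|+|\beta|\le m$. Multiplication by $\pi^m$ is injective on distributions on the ball, so $\dim U_{(k+1)m}\psi\ge c'm^k$. □

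We next prepare for linear algebra with coefficients that depend on $f$. Let $\mathcal U$ be a nonempty open subset of $\mathcal D$ on which the procedure is defined. In the rest of this section, the fields $\xi$ in the constructions have rational coefficients.

Put $\mathcal S_0=\{u\in\mathcal S:\int u=0\}$. Choose a countable $\mathbb Q$-vector space $\mathcal E$ of compactly supported functions that is dense in $\mathcal S_0$ and stable under every $\xi$.

A *form* $\alpha$ assigns to each $f$ a continuous linear functional $\alpha(f)$ on $\mathcal S_0$, such that $\langle\alpha(f),u\rangle$ is smooth. Its values are thus distributions modulo constants. The differential $dc$ of a smooth function $c(f)$ is a form.

Let $\nabla_h$ denote differentiation with respect to $f$ in the direction $h$, and $\nabla_\xi$ differentiation in the direction $\xi f$. On forms, $\xi$ acts on the values, and we put $L_\xi=\nabla_\xi-\xi$. Direct differentiation gives
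$$
L_\xi\,dc=d\nabla_\xi c,\qquad [L_\xi,\nabla_h]=-\nabla_{\xi h},\qquad \nabla_\xi\langle\alpha,h\rangle=\langle L_\xi\alpha,h\rangle-\langle\alpha,\xi h\rangle. \tag{3.1}
$$
For $h\in\mathcal E$ and small $t$, the curves $f+th$ and $e^{-t\xi}f$ stay in $\mathcal D$. All these operations are therefore well defined for germs on $\mathcal D$.

Start with the rational constants, the components of the functions $a_j(f)$ and $N(f)$, and the components of the forms $\partial_p^\gamma\varphi_j(\cdot,p_j(f))$. Close this collection under sums, multiplication by its functions, $d$, $\nabla_h$, $\nabla_\xi$, $\xi$ and $\alpha\mapsto\langle\alpha,h\rangle$, where $h\in\mathcal E$. The result is countable.

The zero set of each member is closed in $\mathcal U$, so its boundary is nowhere dense. By Baire's theorem some $f_*\in\mathcal U$ lies on none of these boundaries. *Every member that vanishes at $f_*$ then vanishes near $f_*$.*

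It follows that the germs at $f_*$ of quotients $c/c'$ of member functions, with $c'(f_*)\ne0$, form a field $K$ of characteristic zero. The germs $\alpha/c'$, with $\alpha$ a member form, make up a $K$-vector space $\mathcal M$. The operations above extend to $K$ and $\mathcal M$. An element of either is zero as soon as its value at $f_*$ is zero.

**LEMMA 3.2.** *Elements of $\mathcal M$ are linearly independent over $K$ if and only if their values at $f_*$ are linearly independent over $\mathbb R$.*

PROOF. A nontrivial relation over $K$ remains nontrivial at $f_*$. Conversely, let $\alpha_1(f_*),\dots,\alpha_r(f_*)$ be independent, with $\alpha(f_*)$ in their span. Choose $h_1,\dots,h_r\in\mathcal E$ for which the matrix $\langle\alpha_i(f_*),h_l\rangle$ is invertible. Solve $\langle\alpha-\sum c_i\alpha_i,h_l\rangle=0$ for $c_i\in K$. Then $\alpha-\sum c_i\alpha_i$ vanishes at $f_*$, and hence is zero. □

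Let $\mathcal Q_j$ be the $K$-span of the components of $\varphi_i(\cdot,p_i)$, $i\le j$. Let $\mathcal M_j\supset\mathcal Q_j$ be the $K$-span of the components of all forms
$$
\xi_1\cdots\xi_r\,\partial_p^\gamma\varphi_i(\cdot,p_i),\qquad i\le j,\quad r\ge0. \tag{3.2}
$$
Put $\mathcal Q_0=\mathcal M_0=0$. By the chain rule, $\mathcal M_j$ is stable under $\nabla_h$ and $L_\xi$. By (2.3) and Lemma 3.2, the components of $da_j$ lie in $\mathcal Q_j$. Call a $K$-subspace *invariant* if it is stable under every $L_\xi$.

**LEMMA 3.3.** *For $j=0,\dots,J$, the space $\mathcal M_j\cap\mathcal Q_J$ contains no nonzero invariant subspace.*

PROOF. This is trivial for $j=0$. Let $j\ge1$, and suppose that $\mathcal A\ne0$ is an invariant subspace of $\mathcal M_j\cap\mathcal Q_J$. We will construct a nonzero invariant subspace of $\mathcal M_{j-1}\cap\mathcal Q_J$.

Put $\mathcal A_{-1}=0$ and $\mathcal A_0=\mathcal A$. Let $\mathcal A_{m+1}$ be spanned by $\mathcal A_m$ and all $\nabla_h\mathcal A_m$, $h\in\mathcal E$. Since $\mathcal A$ has finite dimension, it lies in the span $\mathcal Z$ of finitely many forms (3.2). These depend on $f$ only through $p_j$. Their partial derivatives in $p_j$ of order at most $m$ span a space that contains $\mathcal A_m$, so $\mathcal A_m$ has finite dimension.

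*A lower bound for $\dim\mathcal A_m$.* By (3.1), $L_\xi\mathcal A_m\subset\mathcal A_m$. Since $\xi f_*$ is a limit of elements of $\mathcal E$, the value $(\nabla_\xi\alpha)(f_*)$ is a weak limit of values $(\nabla_h\alpha)(f_*)$. Finite-dimensional spaces are weakly closed, so Lemma 3.2 gives $\nabla_\xi\mathcal A_m\subset\mathcal A_{m+1}$. Hence $\xi\mathcal A_m\subset\mathcal A_{m+1}$.

The value at $f_*$ of a nonzero element of $\mathcal A\subset\mathcal Q_J$ is a nonconstant bounded function, and so is not a polynomial. Lemmas 3.1 and 3.2 yield
$$
\dim\mathcal A_m\ge cm^k-1. \tag{3.3}
$$

*An upper bound.* Let $\mathcal V=K\otimes_{\mathbb Q}\mathcal E$, and extend $\nabla_v$ and $\langle\alpha,v\rangle$ linearly over $K$ to $v\in\mathcal V$. The pairing embeds $\mathcal M$ in the dual of $\mathcal V$. Each $\nabla_v$ induces a $K$-linear operator $\bar v$ of degree one on
$$
\mathcal G=\bigoplus_{m\ge0}\mathcal A_m/\mathcal A_{m-1}.
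$$
These operators commute, and they generate $\mathcal G$ from $\mathcal A_0$. In particular, $\mathcal N=\{v:\bar v\text{ is nilpotent}\}$ is a subspace of $\mathcal V$.

Let $\Omega\subset\mathcal Q_j$ be spanned by the components of $dp_j$. Its annihilator $\mathcal V_0\subset\mathcal V$ has finite codimension. For $v\in\mathcal V_0$ we have $\nabla_vp_j=0$, and thus $\nabla_v\mathcal Z\subset\mathcal Z$.

The increasing spaces $\mathcal Z\cap\mathcal A_m$ are constant from some index $m_0$ on. A product of $m_0+1$ operators $\nabla_v$ with $v\in\mathcal V_0$ therefore maps $\mathcal A$ into $\mathcal Z\cap\mathcal A_{m_0+1}\subset\mathcal A_{m_0}$. The corresponding product of the $\bar v$ annihilates $\mathcal A_0$, and hence all of $\mathcal G$.

Thus $\mathcal N$ is spanned by $\mathcal V_0$ and finitely many further nilpotent elements. So there is an $m_1$ such that every product of more than $m_1$ operators from $\mathcal N$ vanishes.

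Let $v_1,\dots,v_s$ be a basis of a complement of $\mathcal N$. Then $\mathcal G$ is spanned by monomials in $\bar v_1,\dots,\bar v_s$ applied to elements of degree at most $m_1$. Consequently
$$
\dim\mathcal A_m\le(m+1)^s\dim\mathcal A_{m_1}.
$$
Comparison with (3.3) shows that $s\ge k$.

*The new subspace.* Let $\mathcal B$ be the annihilator of $\mathcal N$ in the dual of $\mathcal V$. Since $\mathcal N\supset\mathcal V_0$, we have $\mathcal B\subset\Omega$, and $\dim\mathcal B=s$.

Define $L_\xi(ch)=(\nabla_\xi c)h-c\,\xi h$ on $\mathcal V$. Then (3.1) becomes
$$
[L_\xi,\nabla_v]=\nabla_{L_\xi v},\qquad \nabla_\xi\langle\alpha,v\rangle=\langle L_\xi\alpha,v\rangle+\langle\alpha,L_\xi v\rangle. \tag{3.4}
$$
The operator $L_\xi$ acts on $\mathcal G$. Commutation with it is a derivation $\delta$ of the commutative ring generated by the $\bar v$, and $\delta\bar v=\overline{L_\xi v}$. If $\bar v^r=0$, Leibniz's rule gives
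$$
0=\delta^r(\bar v^r)=r!\,(\delta\bar v)^r+\bar v\rho
$$
for some $\rho$ in this ring. So $\delta\bar v$ is nilpotent. Hence $L_\xi\mathcal N\subset\mathcal N$, and (3.4) shows that $\mathcal B$ is invariant.

Finally, the components of $da_1,\dots,da_{j-1}$ span a subspace of $\Omega\cap\mathcal M_{j-1}$. Its codimension in $\Omega$ is at most $d_j$, and $d_j<k\le\dim\mathcal B$. Therefore $\mathcal B\cap\mathcal M_{j-1}\neq0$. This space is invariant and lies in $\mathcal Q_J$, which completes the induction. □

**THEOREM 3.1.** *Let $k\ge2$. Suppose that a procedure with a constant start has width less than $k$ and satisfies* (P1) *and* (P2). *Then there is no nonempty open set $\mathcal U\subset\mathcal D$ near $f_0$ such that, for all $f\in\mathcal U$ and $\xi\in\mathfrak g$,*
$$
N(e^{t\xi}f)=e^{t\xi}N(f)\quad\text{for all sufficiently small }t .
$$

PROOF. On such a set $\nabla_\xi N=-\xi\cdot N$. The right side is affine in $N$, so by (3.1) the components of $dN$ span an invariant subspace of $\mathcal Q_J$.

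This subspace is nonzero, because $\xi\cdot N\ne0$ for a suitable $\xi$. For location take a translation, and for scatter take $A=\operatorname{diag}(1,-1,0,\dots,0)$. This contradicts Lemma 3.3 with $j=J$. □

## 4. Dependence on the initial estimator

Let $f_0$ be regular, and assume (P1)–(P3) at $(\theta(f_0),f_0)$. Define the linear map
$$
D(f)\xi=\frac{d}{dt}N\big(e^{t\xi}\theta(f),f\big)\Big|_{t=0}.
$$
It plays the role of the coefficients of the initial estimator in Theorem 4.1 of Lopuhaä (1999). We will show that $D$ cannot vanish on an open set. Some care is needed because the $\varphi_j$ may jump exactly on the boundary of the MVE, as they do in a concentration step.

Let $B$ be the unit ball and $S$ its boundary. Put $q_\xi(x)=x^\top\xi(x)$, and define the distribution $\ell_\xi$ by
$$
\langle\ell_\xi,u\rangle=\int_B\xi u\,dx=\int_Sq_\xi u\,dS .
$$
Then $\langle\ell_\xi,f\rangle$ is the derivative of $P_f(e^{t\xi}B)$ at $t=0$. Let $\Lambda=\{\ell_\xi:\xi\in\mathfrak g\}$.

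**LEMMA 4.1.** *Let $\psi$ and $\chi$ be bounded functions, and let $q$ be continuous on $S$. Suppose that $\int_Squ\,dS=\langle\xi\psi+\chi,u\rangle$ for all $u\in\mathcal S$. Then $q$ vanishes at every $x_0\in S$ with $q_\xi(x_0)=0$.*

PROOF. Take nonnegative bump functions $\eta$ and $\zeta$ with $\eta(0)=\zeta(0)=1$, and put
$$
u_r(x)=\eta\Big(\frac{x-x_0}{r}\Big)\,\zeta\Big(\frac{\|x\|^2-1}{r^2}\Big).
$$
The support of $u_r$ has volume $O(r^{k+1})$. On it $\xi\|x\|^2=2q_\xi(x)=O(r)$, so $\xi u_r=O(1/r)$. The right side of the identity is therefore $O(r^k)$. The left side equals $(cq(x_0)+o(1))r^{k-1}$ with $c>0$. Let $r\to0$. □

After an affine change of coordinates, we work near a density whose MVE is $\theta_*=(0,I)$. Write $N(f)=N(\theta_*,f)$, and let $\varphi(f)$ list the components of all the $\varphi_j(\cdot,p_j(\theta_*,f))$.

By (2.3), the derivative of $N$ in a direction $u$ is $\langle\psi_f,u\rangle$, where $\psi_f$ is a linear combination of the entries of $\varphi(f)$ with coefficients smooth in $f$. By (P3),
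$$
R_\xi(f):=\frac{d}{dt}N(e^{t\xi}\theta_*,f)\Big|_{t=0}=\xi\cdot N(f)+\langle\psi_f,\xi f\rangle. \tag{4.1}
$$
Define
$$
\mathcal H=\{f\in\mathcal D:P_f(B)=\tfrac12\},\qquad \mathcal H_0=\{f\in\mathcal H:\langle\ell_\xi,f\rangle=0\text{ for all }\xi\}.
$$
By Lemma 2.1, $\mathcal H_0$ is locally the set of densities with $\theta(f)=\theta_*$.

**LEMMA 4.2.** *Suppose that all $R_\xi$ vanish on a nonempty open subset of $\mathcal H_0$. Then there is a nonempty open subset $\mathcal W$ of $\mathcal H$ on which $\langle\ell_\xi,f\rangle=0$ implies $R_\xi(f)=0$.*

PROOF. Let $\mathcal T=\{h\in\mathcal S:\langle1,h\rangle=\langle1_B,h\rangle=0\}$. Let $Y(f)$ be the real span of $1$, $1_B$, the entries of $\varphi(f)$, and the entries of $\nabla_h\varphi(f)$ for $h\in\mathcal T$. By the chain rule its dimension is bounded.

Let $\mathcal T_c$ consist of the $h\in\mathcal T$ with compact support disjoint from $S$. It is $L^1$-dense in $\mathcal T$. Since $\varphi(f)$ is bounded, the finite-dimensional vector $\langle\varphi(f),h\rangle$ has the same range over both spaces. By (2.3), directions in $\mathcal T_c$ therefore suffice to span $Y(f)$.

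The dimensions of $Y(f)$ and $Y(f)+\Lambda$ are bounded and lower semicontinuous. They are thus constant on some nonempty open subset $\mathcal W_0$ of the given part of $\mathcal H_0$. Shrinking $\mathcal W_0$, we can select from the spanning list a basis $\chi_1(f),\dots,\chi_s(f)$ of $Y(f)$ that works throughout $\mathcal W_0$. We choose it to contain $1$ and $1_B$, and to involve only directions $h_1,h_2,\dots$ in $\mathcal T_c$.

(i) Suppose that, on an open part of $\mathcal W_0$,
$$
\xi\psi_f+\sum_i\beta_i(f)\chi_i(f)=q_f\,dS\in\Lambda, \tag{4.2}
$$
with $\beta_i$ and $q_f$ smooth in $f$. Here and below, $\psi_f$ is treated one component at a time. We claim that $q_f$ vanishes at the zeros of $q_\xi$ on $S$.

For small $t$, the density $f_t=f+\sum t_lh_l$ stays in that open part. Integrate (4.2), taken at $f_t$, against a smooth probability density in $t$ with small support. Since $\nabla_{h_l}\varphi(f_t)=\partial\varphi(f_t)/\partial t_l$, integration by parts turns the sum into a bounded function. Lemma 4.1 then applies to the average of $q_{f_t}$. Letting the support shrink to $0$ proves the claim.

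In particular, $Y(f)\cap\Lambda=0$ on $\mathcal W_0$. Indeed, since the dimensions are constant, a nonzero element of the intersection would extend smoothly to nearby $f$. This contradicts the claim for $\xi=0$.

(ii) Let $f\in\mathcal W_0$, and let $u$ be small and annihilated by $Y(f)$, with $f+u\in\mathcal D$. The records for $f$ also solve (2.2) for $f+u$, so $N(f+u)=N(f)$.

For a direction $h\in\mathcal T$, the solution of (2.3) at $f$ also solves (2.3) at $f+u$. This is because the entries of $\partial_p\varphi_j\,\dot p_j=\nabla_h\varphi_j$ lie in $Y(f)$. Hence $\psi_{f+u}-\psi_f$ is a combination of $1$ and $1_B$. Since $R_\xi(f)=0$, formula (4.1) gives
$$
R_\xi(f+u)=-\langle\xi\psi_f,u\rangle\qquad\text{whenever }\langle\ell_\xi,u\rangle=0. \tag{4.3}
$$

(iii) If $u$ has compact support and is annihilated by $Y(f)+\Lambda$, then $f+tu\in\mathcal W_0$ for small $t$. So (4.3) gives $\langle\xi\psi_f,u\rangle=0$. It follows that $\xi\psi_f\in Y(f)\oplus\Lambda$.

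Write its component in $\Lambda$ as $q'_\xi\,dS$. This is linear in $\xi$ and smooth in $f$. By (i), $q_\xi(x)=0$ implies $q'_\xi(x)=0$. At each $x\in S$ the linear functional $\xi\mapsto q_\xi(x)$ is nonzero. Hence $q'_\xi=\kappa q_\xi$ for a continuous function $\kappa$ on $S$ that does not depend on $\xi$.

Multiplication by $\kappa$ maps the finite-dimensional space of the $q_\xi$ into itself. By the Cayley–Hamilton theorem, $\kappa$ takes finitely many values. As $S$ is connected, $\kappa$ is constant. For $u$ as in (ii) we thus have $\langle\xi\psi_f,u\rangle=\kappa\langle\ell_\xi,u\rangle$. By (4.3), the implication in the lemma holds at $f+u$.

(iv) It remains to show that these densities $f+u$ fill a neighborhood in $\mathcal H$ of a given $f_1\in\mathcal W_0$. Let $\ell_1,\dots,\ell_r$ be a basis of $\Lambda$. By (i) there are compactly supported $u_1,\dots,u_{s+r}$ dual to $\chi_1(f_1),\dots,\chi_s(f_1),\ell_1,\dots,\ell_r$.

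Given $f'\in\mathcal H$ near $f_1$, seek $u=\sum t_iu_i$ with
$$
\langle\chi_i(f'-u),u\rangle=0\quad(i\le s),\qquad \langle\ell_l,f'-u\rangle=0\quad(l\le r).
$$
At $f'=f_1$ and $t=0$ these equations hold, and their derivative in $t$ is invertible. The implicit function theorem gives a small solution. Then $f=f'-u$ lies in $\mathcal W_0$, and $Y(f)$ annihilates $u$. □

**THEOREM 4.1.** *Let $k\ge2$ and let $f_0$ be regular. Suppose that a procedure of width less than $k$ satisfies* (P1)–(P3) *at $(\theta(f_0),f_0)$. Then $\{f:D(f)\ne0\}$ is open and dense in a neighborhood of $f_0$ in $\mathcal D$.*

PROOF. The set is open because $D$ is continuous. Suppose that $D$ vanishes on a nonempty open set. Choose coordinates in which one density of that set has MVE $\theta_*$. Lemma 4.2 then provides a set $\mathcal W$.

A nonzero $\ell_\xi$ is not a combination of $1$ and $1_B$, so $\mathcal H_0$ has empty interior in $\mathcal H$. Hence there are $f_2\in\mathcal W$ and $\eta\in\mathfrak g$ with $\langle\ell_\eta,f_2\rangle\ne0$.

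For $f$ near $f_2$, solve the single equation $P_f(e^{t\eta}B)=1/2$ for $t=t(f)$ near $0$. Put
$$
g(f)=e^{t(f)\eta},\qquad \tilde N(f)=N(g(f)\theta_*,f).
$$
This is the output of a procedure with a constant start and one extra step. It satisfies (P1) and (P2) at $f_2$, and its width is still less than $k$. We show that $\tilde N$ is equivariant.

Let $\gamma(s)$ be a smooth curve of volume preserving affine maps near the identity, with $P_f(\gamma(s)B)=1/2$ for all $s$. Then $f_s=\gamma(s)^{-1}f$ lies in $\mathcal W$. Let $\zeta\in\mathfrak g$ be the velocity of $r\mapsto\gamma(s)^{-1}\gamma(s+r)$ at $r=0$. Differentiating the constraint gives $\langle\ell_\zeta,f_s\rangle=0$, and so $R_\zeta(f_s)=0$. By (P3), this says that $N(\gamma(s)\theta_*,f)$ has derivative zero in $s$.

For any $\xi\in\mathfrak g$, the curve $\gamma(s)=e^{-s\xi}g(e^{s\xi}f)$ is of this kind, and $\gamma(0)=g(f)$. Using (P3) once more,
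$$
\tilde N(e^{s\xi}f)=e^{s\xi}N(\gamma(s)\theta_*,f)=e^{s\xi}\tilde N(f)
$$
for small $s$ and all $f\in\mathcal D$ near $f_2$. This contradicts Theorem 3.1. □

## 5. Rate of convergence of $N_n$

We need the limit of the MVE at a regular density that need not be elliptical. The next lemma is an application of Kim and Pollard (1990); the elliptical case is due to Davies (1992a). Its last assertion adapts the use of the Cameron–Martin theorem in Cattaneo, Cox, Jansson and Nagasawa (2025).

Choose coordinates with $\theta(f)=(0,I)$. Write ellipsoids as $E(\tau,\sigma)=m+e^\sigma e^AB$, where $\tau=(m,A)$ and $A$ is symmetric with trace zero. Identify $\tau$ with the vector field $Ax+m$. Let $(\tau_n,\sigma_n)$ be the coordinates of $\theta_n$.

**LEMMA 5.1.** *If $f$ is regular, then $\sigma_n=O_P(n^{-1/2})$, and $n^{1/3}\tau_n$ converges in distribution to a random vector $Z$. Every affine hyperplane has probability zero under the law of $Z$.*

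PROOF. Let $\Gamma(\tau,\sigma)$ and $\Gamma_n(\tau,\sigma)$ be the true and the empirical probability of $E(\tau,\sigma)$. Ellipsoids form a VC class, so $\sup|\Gamma_n-\Gamma|=O_P(n^{-1/2})$. The compactness argument of Lemma 2.1 then gives consistency, and we restrict $\tau$ to a small ball. Since $\Gamma(\tau,0)\le\Gamma(0,0)=1/2$ and $\partial_\sigma\Gamma>0$, it follows that $\sigma_n=O_P(n^{-1/2})$.

Almost surely, no ellipsoid has more than $k(k+3)/2$ observations on its boundary. An ellipsoid with the required number of observations in its interior can be shrunk. Hence $\tau_n$ maximizes $\Gamma_n(\cdot,\sigma_n)$ up to $O(1/n)$.

The shells $E(\tau,\sigma)\triangle E(\tau,0)$ with $|\sigma|\le Cn^{-1/2}$ belong to a fixed VC class and have probability $O(n^{-1/2})$. So $P_n-P_f$ is uniformly $o_P(n^{-2/3})$ on them [Pollard (1984), Theorem II.37]. By smoothness of $\Gamma$ we obtain, uniformly in $\tau$,
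$$
\Gamma_n(\tau_n,0)\ge\Gamma_n(\tau,0)-O_P(n^{-1/2})(\|\tau\|+\|\tau_n\|)-o_P(n^{-2/3}). \tag{5.1}
$$

The functions $g_\tau=1_{E(\tau,0)}-1_B$ form a bounded VC class. They satisfy
$$
P_f\sup_{\|\tau\|\le r}|g_\tau|=O(r),\qquad P_f|g_\tau-g_{\tau'}|=O(\|\tau-\tau'\|),
$$
and $P_fg_\tau=-\frac12\tau^\top H\tau+o(\|\tau\|^2)$ with $H$ positive definite. In polar coordinates one finds that $r^{-1}P_fg_{r\tau}g_{r\tau'}\to\int e_\tau e_{\tau'}\,d\nu$ as $r\downarrow0$. Here $d\nu=f(x)\,dS\,ds$ on $S\times\mathbb R$, and
$$
e_\tau(x,s)=1\{0<s\le q_\tau(x)\}-1\{q_\tau(x)<s\le0\}.
$$
Let $W$ be the centered Gaussian process with this covariance. The variance of $W(\tau)-W(\tau')$ is $\int_S|q_{\tau-\tau'}|f\,dS$, so its increments are stationary and nondegenerate.

Under these conditions, Lemma 4.1 of Kim and Pollard (1990) gives
$$
\Gamma_n(\tau,0)-\Gamma_n(0,0)\le-c\|\tau\|^2+O_P(n^{-2/3}), \tag{5.2}
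$$
uniformly in $\tau$. Their Theorem 1.1 states that $n^{1/3}$ times any consistent $o_P(n^{-2/3})$-maximizer of $\Gamma_n(\cdot,0)$ converges in distribution to the unique maximizer $Z$ of $W(\tau)-\frac12\tau^\top H\tau$.

By (5.2), exact maximizers of $\Gamma_n(\cdot,0)$ are $O_P(n^{-1/3})$. By (5.2) and (5.1) with $\tau=0$, so is $\tau_n$. Inserting an exact maximizer in (5.1) shows that their theorem applies to $\tau_n$.

For the last assertion, add a drift $y^\top\tau$ to the limit process. By stationarity of the increments, the new maximizer has the law of $Z+H^{-1}y$.

Since $\tau\mapsto q_\tau$ is injective, $y^\top\tau=\int_Sw_yq_\tau f\,dS$ for a polynomial $w_y$ that is linear in $y$. On any bounded set of $\tau$, the drift therefore equals $\int e_\tau(x,s)\,w_y(x)1\{|s|\le C\}\,d\nu$ for large $C$. By the Cameron–Martin theorem, the law of the process on that set is continuous in total variation at $y=0$.

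The maximizers are uniformly tight for small $y$. Hence the law of $Z+z$ tends to that of $Z$ in total variation as $z\to0$. If a hyperplane had probability $\varepsilon>0$, all nearby parallel hyperplanes would have probability above $\varepsilon/2$, which is impossible. □

We can now prove the main result.

**THEOREM 5.1.** *Let $k\ge2$, and let $f_0\in\mathcal D$ be regular, for instance a normal density. Let $N_n$ be a location or scatter estimator obtained from the MVE by a procedure of width less than $k$ that satisfies* (P1)–(P4) *at $(\theta(f_0),f_0)$. Then, for every $f$ in an open dense subset of a neighborhood of $f_0$ in $\mathcal D$,*
$$
n^{1/3}\big(N_n-N(\theta(f),f)\big)
$$
*has a limit distribution without atoms. At these densities $N_n$ converges at exact rate $n^{1/3}$, and no other deterministic centering gives a faster rate.*

PROOF. By (P4), the sample records are consistent and satisfy (2.2), with $P=P_f$ and $a_0=\theta_n$, up to $o_P(n^{-1/3})$. By (P2), this system has an invertible derivative with respect to the records. Hence
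$$
N_n=N(\theta_n,f)+o_P(n^{-1/3}).
$$
In the coordinates of Lemma 5.1, a Taylor expansion gives
$$
N_n=N(\theta(f),f)+D(f)\tau_n+o_P(n^{-1/3}).
$$
The limit is therefore $D(f)Z$.

By Theorem 4.1, $D(f)\ne0$ on an open dense set. Rotations fix $\theta(f)$, so there $D(f)$ is also nonzero as a function of $\tau$. Each of its level sets then lies in a hyperplane, and has probability zero by Lemma 5.1. □

**REMARK 5.1.** Suppose that countably many procedures satisfy the conditions throughout one open set of regular densities. An example would be all finite iterates of one step. By Baire's theorem there is a dense $G_\delta$ subset on which all of them have rate $n^{1/3}$ simultaneously.

## 6. Comparison with procedures that do improve the rate

**6.1. *Width $k$.*** The bound on the width in Theorems 3.1 and 5.1 is the best possible.

**THEOREM 6.1.** *Let $k\ge2$. Every nonempty open set of regular densities contains an $f_0$ at which some procedure of width $k$ satisfies* (P1)–(P4) *and has the following properties. Its location and scatter outputs do not depend on the start, and they are $\sqrt n$ consistent at every $f\in\mathcal D$ near $f_0$.*

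PROOF. Let $\hat P$ denote the characteristic function of $P$, and put $\Phi_P=|\hat P|^2$. Let $e_1,\dots,e_k$ be the standard basis. We first choose $f_0$ so that, with $P_0=P_{f_0}$,
$$
\det\big(\nabla\Phi_{P_0}(e_j),\nabla\Phi_{P_0}(2e_j),\dots,\nabla\Phi_{P_0}(ke_j)\big)\ne0,\qquad j=1,\dots,k. \tag{6.1}
$$
To see that this is possible, note that the functions $1$, $\cos lx_j$, $\sin lx_j$, $x_r\cos lx_j$ and $x_r\sin lx_j$, for $1\le j,l,r\le k$, are linearly independent. Small compactly supported perturbations of a density therefore move the values $\hat P(le_j)$ and $\nabla\hat P(le_j)$ through a full neighborhood. The product of the determinants is a nonzero polynomial in their real and imaginary parts.

Let step $j$ solve the $k$ equations
$$
\Phi_P(l\omega)=\Phi_{P_0}(le_j),\qquad l=1,\dots,k,
$$
for $\omega=\omega_j$ near $e_j$. Only sines and cosines are averaged, so (P1) holds. Condition (6.1) gives (P2), and also $\hat P_0(e_j)\ne0$. Using local branches of the argument, define a location $T$ and a scatter matrix $C$ by
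$$
\omega_j^\top T=\arg\hat P(\omega_j)\quad(j=1,\dots,k),\qquad C=\Big(\sum_j\omega_j\omega_j^\top\Big)^{-1}.
$$

A map $x\mapsto Ax+c$ near the identity replaces $\omega_j$ by $A^{-\top}\omega_j$, and adds $\omega_j^\top A^{-1}c$ to the argument. Thus $T$ becomes $AT+c$ and $C$ becomes $ACA^\top$, which is (P3).

Since all moments are finite, $\hat P_n$ and its gradient converge at rate $\sqrt n$, uniformly on compact sets. The inverse function theorem then gives (P4) and $\sqrt n$ consistency. □

This construction is local and is tuned to $f_0$. It locates the threshold and is not meant for practical use. We do not know whether width $k$ suffices on a full neighborhood of the normal density itself. Solving the usual M-equations for location and scatter has width $k(k+3)/2$.

**6.2. *Dimension one.*** For $k=1$ the MVE is the shortest half, with midpoint $M_n$ and half-length $S_n$. Consider the circular mean
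$$
T_n=M_n+S_n\arg\Big(\frac1n\sum_{j=1}^ne^{i(X_j-M_n)/S_n}\Big).
$$
This is a procedure of width 0 that satisfies (P1)–(P4) at the standard normal density.

For $f$ near that density, both $M_n/S_n$ and the argument are small, with probability tending to one. In that case
$$
T_n=S_n\arg\hat P_n(1/S_n),
$$
so $M_n$ drops out. The length $S_n$ is $\sqrt n$ consistent by the first paragraph of the proof of Lemma 5.1 [see also Grübel (1988)]. Hence $T_n$ is $\sqrt n$ consistent on a whole neighborhood of the normal, and Theorem 5.1 is false for $k=1$.

**6.3. *The remaining conditions.*** Boundedness cannot be dropped, since reweighting with $w\equiv1$ returns the sample mean and covariance. The exceptional set in Theorem 5.1 need not be empty either. For a Newton step for location at an elliptical density, the derivative with respect to the initial location vanishes by construction, and the derivative with respect to the initial scatter vanishes by symmetry.

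The theorem gives no lower bound for the size of $D(f)$, which may be small near such exceptional densities. It also does not cover a number of steps that grows with $n$, or cut-off values that adapt to the whole empirical distribution of the distances, in the manner of Gervini and Yohai (2002).
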